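# On the Existence of Smooth One-to-One Generators in Instrumental Variable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The validity of an instrument $Z$ cannot be refuted if the treatment density $f(x|z)$ has a one-to-one generator, that is, if it can come from a population in which no unit takes the same treatment at two values of $Z$. Pearl asked whether such a generator can be smooth. For continuous densities on the unit square, we derive an inequality that every continuous one-to-one generator imposes. We show that it is sufficient for a smooth one whenever the density is smooth and the inequality holds with slack. For $k$ instruments and $d$ treatments, we find the exact dimensions in which every density of a given class has a smooth one-to-one generator. For continuous positive densities they are $d\ge\max(k,2)$ if the instrument ranges over a cube, and $d\ge k+1$ if it ranges over $\mathbb R^k$. For continuous densities that are positive exactly on a convex set depending on $z$, they are $d\ge 2k+1$.

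Key words: instrumental variables, testability, structural models, random maps.

## 1 INTRODUCTION

An *instrumental process* is a pair of equations

$$x=g(z,u),\qquad y=h(x,u) \tag{1}$$

in which the unobserved $U$ is independent of $Z$. Pearl [1995] showed that (1) restricts the observed distribution when $X$ is discrete. He also found the reason it may fail to do so when $X$ is continuous. If every response $g(\cdot,u)$ is one-to-one, then $z$ can be recovered from $(x,u)$, and any direct effect of $Z$ on $Y$ can be hidden inside $h$.

This led Pearl to conjecture that (1) is untestable for continuous $X$. Bonet [2001] argued the case of finite $Y$ and $Z$, and Gunsilius [2021] treated the general case by constructing one-to-one responses that are highly discontinuous. Pearl had already asked whether smooth responses would do. He expected that they would not, even when $X$ is independent of $Z$. Gunsilius [2019, Proposition 3] gave a negative example in which the distribution of $X$ jumps as $z$ varies. That example leaves the question open for densities that are themselves continuous or smooth.

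This paper takes up that question. Section 2 derives the inequality that governs scalar variables. Section 3 shows that the independent case does have a smooth one-to-one generator, while some smooth densities uniformly close to it have none. Section 4 shows that for positive continuous densities the obstruction disappears once a scalar instrument acts on two treatments, and it gives the sharp thresholds in all dimensions.

Generators are also studied as representations of Markov chains by random maps [Kifer 1986]. Blumenthal and Corson [1970] obtained representations by continuous maps. Quas [1991] obtained smooth maps for smooth positive kernels on compact manifolds, and he gave a chain on the circle that cannot be represented by homeomorphisms. The existence of a one-dimensional obstruction is therefore known, and our contribution there is to describe it completely, up to boundary cases, on an interval. Jost et al. [2015] gave sufficient conditions for regular representations, including ones by diffeomorphisms. Theorem 2(a) below produces diffeomorphisms from continuity and positivity alone.

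## 2 THE CIRCUIT INEQUALITY

**Definition 1** (generator; after [Pearl 1995]) *A measurable function $g$, together with a random variable $U$, is a generator of $f(x|z)$ if $g(z,U)$ has density $f(\cdot|z)$ for every $z$. The generator is continuous, smooth, or one-to-one if every response $g(\cdot,u)$ is continuous, infinitely differentiable, or injective, respectively.*

The domain of $U$ is unrestricted. Our positive results give smooth generators and our negative results exclude continuous ones, so both apply to every intermediate notion of smoothness.

In this section $f(x|z)$ is a continuous conditional density on the square $0\le z,x\le1$. We write $F(z,x)=\int_0^x f(t|z)\,dt$, and we call $x=0$ and $x=1$ the bottom and top edges.

**Definition 2** (circuit) *A step from $(z,x)$ to $(z',x')$ is admissible if $z'\ge z$, or if $x=x'\in\{0,1\}$. An admissible step is a climb if $x'>x$. A circuit is a finite sequence of consecutive admissible steps that returns to its starting point.*

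Thus a circuit may move backward in $z$ only along the bottom or top edge. For a circuit $\Gamma$ and a function $H$ on the square, let

$$\Gamma[H]=\sum_{\text{climbs of }\Gamma}\,[H(z',x')-H(z,x)].$$

In particular, $\Gamma[x]$ is the total height climbed. The *circuit inequality* is

$$\Gamma[F]\ge0\quad\text{for every circuit }\Gamma. \tag{2}$$

It holds *with slack* if there is an $\varepsilon>0$ such that $\Gamma[F]\ge\varepsilon\,\Gamma[x]$ for every $\Gamma$.

**Lemma 1** *Let $H$ be continuous in $x$, zero on the bottom edge, and constant on the top edge. Then $\Gamma[H]\ge0$ for every circuit iff $H=A+B$, where*

1. *$A$ and $B$ are zero on the bottom edge, constant on the top edge, and nondecreasing in $x$;*
2. *$A$ is nonincreasing in $z$, and $B$ is nondecreasing in $z$.*

**Proof** Suppose that $H=A+B$ as stated. The function $B$ does not decrease on a climb, so $\Gamma[B]\ge0$. The function $A$ does not increase on any admissible step other than a climb, and its increments around a circuit sum to zero. Hence $\Gamma[A]\ge0$.

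For the converse we use a shortest-path potential, as in the theory of cyclic monotonicity [Rockafellar 1966]. Let a climb cost the increment of $H$, and let every other admissible step cost nothing. Define $A(p)$ as the infimum of the costs of admissible paths from $(0,0)$ to $p$. Such paths exist, and each can be closed into a circuit at no cost by dropping to the bottom edge and returning along it. Hence $0\le A<\infty$.

For every admissible step from $p$ to $p'$, the difference $A(p')-A(p)$ is at most the cost of the step. Applied to the free steps, this gives all the properties required of $A$. Applied to climbs, it shows that $B=H-A$ satisfies

$$B(z',x')\ge B(z,x)\quad\text{whenever } z'\ge z,\ x'>x.$$

Thus $A$ and $B$ are both nondecreasing in $x$. Their sum is continuous in $x$, so each of them is too. Letting $x'\downarrow x$ shows that $B$ is nondecreasing in $z$ for $x<1$. The edge conditions on $B$ follow from those on $H$ and $A$. □

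**Theorem 1** *Let $f(x|z)$ be a continuous conditional density on the closed unit square.*

*(a) If $f$ has a continuous one-to-one generator, then (2) holds.*

*(b) If $f$ is smooth and (2) holds with slack, then $f$ has a smooth one-to-one generator.*

*(c) Inequality (2) holds iff $f$ is a uniform limit of smooth conditional densities on the square that have smooth one-to-one generators.*

**Proof** (a) A continuous injective function on an interval is increasing or decreasing. Let $A(z,x)$ be the probability that $g(\cdot,U)$ is increasing and $g(z,U)\le x$. Define $B$ in the same way for decreasing responses. Then $F=A+B$, and Lemma 1 applies.

(b) Apply Lemma 1 to $H=F-\varepsilon x$, obtaining $H=A+B$. Form the Bernstein polynomial

$$H_n(z,x)=\sum_{i,j=0}^n H\Big(\frac in,\frac jn\Big)\binom ni z^i(1-z)^{n-i}\binom nj x^j(1-x)^{n-j},$$

and define $A_n$ and $B_n$ likewise. This operation preserves constant edge values and monotonicity in each variable. So $H_n=A_n+B_n$ is again a decomposition as in Lemma 1.

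Let $R=H-H_n$. The derivatives of a Bernstein polynomial are Bernstein averages of difference quotients, so they converge uniformly to those of the smooth function $H$. Choose $n$ with $|\partial_xR|<\varepsilon/4$ and $|\partial_x\partial_zR|<\varepsilon/8$. Since $R$ vanishes on the bottom and top edges,

$$|\partial_zR|<\frac\varepsilon8\min(x,1-x)\le\frac\varepsilon4\,x(1-x)\qquad(0<x<1).$$

Now set

$$A^*=A_n+\frac\varepsilon2x-\frac\varepsilon4zx(1-x),\qquad B^*=B_n+\frac\varepsilon2x+\frac\varepsilon4zx(1-x)+R.$$

These functions are smooth and sum to $F$. Both have positive $x$-derivatives, and $\partial_zA^*<0<\partial_zB^*$ for $0<x<1$. They vanish on the bottom edge and take constant values $p$ and $1-p$ on the top edge.

Let $U$ be uniform on $(0,1)\setminus\{p\}$. Define $g(z,u)$ as the solution $x$ of $A^*(z,x)=u$ if $u<p$, and of $B^*(z,x)=u-p$ if $u>p$. By the implicit function theorem, every response is smooth with nonvanishing derivative, hence one-to-one. Finally, $P[g(z,U)\le x]=A^*+B^*=F$.

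(c) Inequality (2) is preserved under uniform limits, so one direction follows from (a). Conversely, suppose that $F$ satisfies (2). By Lemma 1, its Bernstein polynomials $F_n$ do too. Then $(1-1/n)F_n+x/n$ satisfies (2) with slack, and its density converges uniformly to $f$. Apply (b). □

Part (c) says that (2) cannot be strengthened by any condition that is preserved under uniform limits.

## 3 EXAMPLES AND APPLICATIONS

The proof of Theorem 1 divides the population into units that raise their treatment as $z$ grows and units that lower it. Since these movements can cancel, a distribution that does not change with $z$ is no obstacle. Repeated reversals are an obstacle, because each unit can cross a given level only once.

**Example 1** (the independent case) Let $S$ be a fair sign and let $V$ be an independent uniform variable on $(0,1)$. For $u=(s,v)$ and $z\in\mathbb R$, let $g(z,u)$ be the solution $x\in(0,1)$ of

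$$x+s\,x(1-x)\tanh z=v.$$

Every response is smooth and strictly monotone. The left side is the distribution function of $g(z,U)$ given $S=s$, and its average over $s$ is $x$. So $g(z,U)$ is uniform for every $z$.

Composing with a quantile function gives a smooth one-to-one generator for any $f(x|z)=f(x)$ that is smooth and positive on an open interval and zero elsewhere. This includes the treatment density $2x$ of Pearl's Example 1, and it shows that his expectation about smooth generators in the independent case was too pessimistic.

**Example 2** (an exact threshold) Let

$$f(x|z)=1+m(z)(1-2x),$$

where $m$ is continuous and piecewise smooth with $|m|\le1$. Then (2) holds iff

$$\int_0^1|m'(z)|\,dz+|m(0)+m(1)|\le2. \tag{3}$$

To see this, let $v_+(z)$ and $v_-(z)$ be the upward and downward variations of $m$ on $[0,z]$. Condition (3) is equivalent to

$$v_-(1)\le1+m(0)\quad\text{and}\quad v_+(1)\le1-m(0). \tag{4}$$

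Here $F=x+m(z)x(1-x)$. If $F=A+B$ as in Lemma 1, then the downward variation of $F(\cdot,x)$ is at most $A(0,x)\le F(0,x)$. Its upward variation is at most $B(0,1)-B(0,x)\le1-F(0,x)$. Dividing these bounds by $x(1-x)$, and letting $x\to0$ and $x\to1$ respectively, gives (4). Conversely, under (4) the functions

$$\begin{aligned}A&=[1+m(0)-v_-(z)]\,(x-x^2/2)+v_-(z)\,x^2/2,\\ B&=v_+(z)\,(x-x^2/2)+[1-m(0)-v_+(z)]\,x^2/2\end{aligned}$$

satisfy Lemma 1. Passing from $F$ to $(F-\varepsilon x)/(1-\varepsilon)$ replaces $m$ by $m/(1-\varepsilon)$, so strict inequality in (3) gives slack.

For $m(z)=a\sin2\pi Nz$, with $0<a<1$ and $N$ a positive integer, there is thus a smooth one-to-one generator if $aN<1/2$. There is not even a continuous one if $aN>1/2$, however small $a$ may be.

In this family, every circuit that visits at most $1/a$ values of $z$ satisfies $\Gamma[F]\ge0$. Indeed, the piecewise linear interpolant of $m$ at those values, extended by constants, satisfies (3). Hence circuits of bounded length do not suffice in (2).

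The circuit inequality becomes a test of the instrumental process when the outcome approximately reveals the instrument.

**Corollary 1** *Let $f(x|z)$ be as in Theorem 1, and suppose that $P(|Y-z|\le\delta\mid Z=z)=1$ for every $z$. If these conditional distributions are generated by (1) with every $g(\cdot,u)$ and $h(\cdot,u)$ continuous, then $\Gamma[F]\ge0$ for every circuit whose distinct $z$-values are more than $2\delta$ apart.*

**Proof** For almost every $u$, the bound $|h(g(z,u),u)-z|\le\delta$ holds at all rational $z$, and hence at all $z$. For such a unit, $g(z,u)=g(z',u)$ implies $|z-z'|\le2\delta$. So its responses at the $z$-values of the circuit are distinct.

Let $z_0<z_1<z_2$ be three of these values. If $g(z_0,u)$ lay between $g(z_1,u)$ and $g(z_2,u)$, it would be attained again in $[z_1,z_2]$, which is impossible. Similarly, $g(z_2,u)$ cannot lie between the other two. The response is therefore monotone on the $z$-values of the circuit, and this is all that the proof of Theorem 1(a) needs for that circuit. □

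For instance, take a violating density from Example 2, and let $Y$ be $Z$ plus independent noise with a smooth density on a sufficiently short interval. The resulting $f(y,x|z)$ is smooth, yet no instrumental process with continuous responses generates it.

## 4 THE ROLE OF DIMENSION

We now let $x$ range over $\mathbb R^d$ and $z$ over a set $\mathcal Z\subseteq\mathbb R^k$, where $k,d\ge1$.

**Theorem 2** *Consider the following classes of jointly continuous conditional densities. Every member of a class has a smooth one-to-one generator iff the corresponding condition on the dimensions holds.*

| | $\mathcal Z$ | The set where $f(\cdot\mid z)>0$ | Condition |
|---|---|---|---|
| (a) | $[0,1]^k$ | all of $\mathbb R^d$, for every $z$ | $d\ge\max(k,2)$ |
| (b) | $\mathbb R^k$ | all of $\mathbb R^d$, for every $z$ | $d\ge k+1$ |
| (c) | $[0,1]^k$ or $\mathbb R^k$ | convex, for every $z$ | $d\ge2k+1$ |

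*When the condition fails, some smooth member of the class has no continuous one-to-one generator. When it holds in case (a), every response can be taken to be the restriction to $\mathcal Z\times\{0\}$ of a diffeomorphism of $\mathbb R^d$.*

It is known that, in dimension two or more, maps can be approximated by diffeomorphisms outside a set of small measure (see, e.g., [Brenier & Gangbo 2003]). We use the same flexibility, but we need the exact distribution at every $z$. The next lemma, a repeated use of the usual splitting of a minorized kernel, reduces exactness to a bound with a fixed constant.

**Lemma 2** *Fix $k$, $d$ and one of the classes. Suppose there is a constant $C\ge1$ such that, for every $f$ in the class, some continuous conditional density $q\le Cf$ has a smooth one-to-one generator. Then every $f$ in the class has one, which is a countable mixture of such generators.*

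**Proof** Put $\theta=1/(2C)$ and $f_0=f$. Given $f_j$, choose $q_j\le Cf_j$ and set

$$f_{j+1}=\frac{f_j-\theta q_j}{1-\theta}.$$

This is a continuous conditional density between $f_j/2$ and $2f_j$, so it belongs to the class. We have

$$f=\sum_{j<n}\theta(1-\theta)^jq_j+(1-\theta)^nf_n,$$

and at every $z$ the last term has mass $(1-\theta)^n\to0$. We may therefore select $j$ with probability $\theta(1-\theta)^j$, include it in $U$, and use the generator of $q_j$. □

We need two standard facts.

* *Homogeneity* (see the proof of the homogeneity lemma in [Milnor 1965, §4]). Any point of a connected open set $\Omega\subseteq\mathbb R^d$ can be moved to any other by a diffeomorphism of $\mathbb R^d$ that is the identity outside a compact subset of $\Omega$.
* *Whitney's theorem* [Golubitsky & Guillemin 1973, Chapter II, §§3, 5]. The space $C^\infty(\mathbb R^k,\mathbb R^d)$ with the Whitney topology is a Baire space. If $d\ge2k+1$, the injective immersions form a residual subset of it.

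**Proof of Theorem 2, sufficiency** We verify the hypothesis of Lemma 2 with $C=3+2^k$. In case (a) we may assume $k=d$, by adding instrument coordinates on which $f$ does not depend. If $\mathcal Z$ is a cube, extend $f$ to all $z\in\mathbb R^k$ by projecting $z$ onto the cube. In case (c) we may then assume $\mathcal Z=\mathbb R^k$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm.

The plan is to obtain the bound at the points of a lattice, and then to arrange that every $z$ is sent very near a lattice point with high probability.

*Step 1: making $f$ vary slowly.* Fix $z_0$. Multiply $f(\cdot|z_0)$ by a continuous cutoff with values in $[0,1]$ that is compactly supported in $\{f(\cdot|z_0)>0\}$ and retains more than half the mass. Normalizing gives a continuous density $r$ with $r<2f(\cdot|z_0)$ on its compact support. By compactness, there are an $\eta>0$ and an open neighborhood of $z_0$ such that $r(x)+\eta\le2f(x|z)$ whenever $z$ is in that neighborhood and $x$ is within $\eta$ of $\operatorname{supp}r$. These neighborhoods cover $\mathbb R^k$.

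Choose a positive nonincreasing function $\delta(t)$ such that every closed ball of radius $\delta(t)$ centered in $\{|z|\le t\}$ lies in a member of the cover. Put $\ell=2\sqrt k$, and choose a smooth nondecreasing $\lambda\ge1$ with $\lambda(t^2)\ge\ell/\delta(t+\ell)$ for all $t\ge0$.

The map $z\mapsto\lambda(|z|^2)z$ is a diffeomorphism whose derivative expands every vector by at least $\lambda(|z|^2)$. Its inverse $\rho$ is therefore 1-Lipschitz. It follows that, on the ball of radius $\ell$ about any point $z$, the derivative of $\rho$ has norm at most $\delta(|\rho(z)|)/\ell$. So $\rho$ maps this ball into a member of the cover.

Replace $f(x|z)$ by $f(x|\rho(z))$ and $\mathcal Z$ by $\rho^{-1}(\mathcal Z)$. This change of coordinates will be undone at the end. For every lattice point $i\in\mathbb Z^k$ we now have a continuous compactly supported density $r_i$ and an $\eta_i>0$ such that

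$$r_i(x)+\eta_i\le2f(x|z)\qquad(x\in K_i,\ \|z-i\|\le2), \tag{5}$$

where $K_i$ is the closed $\eta_i$-neighborhood of $\operatorname{supp}r_i$.

Let $I$ be the set of lattice points $i$ with $\|z-i\|\le1$ for some $z\in\mathcal Z$. It is finite in case (a) and equals $\mathbb Z^k$ otherwise. Choose a point $o$ whose Euclidean distances to the lattice points are all different, and list $I$ as $i_1,i_2,\dots$ by increasing distance from $o$.

*Step 2: finitely many shifts of one variable.* Let $W$ have a continuous compactly supported density $w$ on $\mathbb R^d$. For each $i\in I$ we construct a vector $\xi_i$ with the following properties.

* It takes finitely many values, whose conditional probabilities given $W$ are continuous in $W$.
* The sum $W+\xi_i$ lies within $\eta_i/2$ of $\operatorname{supp}r_i$.
* The density of $W+\xi_i$ is uniformly within $\eta_i/2$ of $r_i$.

Take a finite continuous partition of unity $(\pi_a)$ on $\operatorname{supp}w$, with $\pi_a$ supported within $\tau$ of a point $a$. Draw $a$ with probability $\pi_a(W)$. Then $W-a$ has a continuous density $\omega$ supported in the ball of radius $\tau$. For small $\tau\le\eta_i/2$, the convolution $\omega*r_i$ is within $\eta_i/4$ of $r_i$. Since $\omega$ is uniformly continuous, some finitely supported probability measure $\nu$ on $\operatorname{supp}r_i$ makes $\omega*\nu$ lie within $\eta_i/4$ of $\omega*r_i$. Draw $b$ independently from $\nu$ and put $\xi_i=b-a$. Make these draws conditionally independent across $i$, given $W$.

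Below we assign a smooth map $\Psi_\xi:\mathbb R^k\to\mathbb R^d$ to each value of $\xi=(\xi_i)$, in such a way that on every bounded set it depends on only finitely many $\xi_i$. Put

$$G(z)=W+\Psi_\xi(z).$$

For each joint value $c$ of finitely many $\xi_i$, the law of $W$ restricted to that event has a continuous compactly supported density $w_c$. Thus, locally in $z$, the density of $G(z)$ is a finite sum

$$q_0(x|z)=\sum_c w_c(x-\Psi_c(z)). \tag{6}$$

In particular, $q_0$ is jointly continuous, and $G(z)$ stays in a fixed bounded set when $z$ does.

By (6) and the uniform continuity of the $w_c$, we can choose tolerances $0<\varepsilon_i\le\eta_i/2$, before choosing $\Psi$, with the following effect. Suppose that for every $n$

$$\Psi_\xi(i_n)\text{ depends only on }\xi_{i_1},\dots,\xi_{i_n},\quad\text{and}\quad|\Psi_\xi(i_n)-\xi_{i_n}|<\varepsilon_{i_n}. \tag{7}$$

Then $q_0(\cdot|i)$ is within $\eta_i/2$ of the density of $W+\xi_i$ and vanishes outside $K_i$. By (5),

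$$q_0(x|i)\le2f(x|z)\qquad(x\in\mathbb R^d,\ i\in I,\ \|z-i\|\le2). \tag{8}$$

*Step 3: one-to-one maps satisfying (7).* This is the only step that uses the conditions on the dimensions.

In cases (a) and (b), regard $\mathbb R^k$ as a coordinate subspace of $\mathbb R^d$, and put $D_0=\emptyset$. In case (a), let $D_n=\{i_1,\dots,i_n\}$. In case (b), let $D_n$ be the closed ball of $\mathbb R^k$ with center $o$ and radius $|i_n-o|$. The set $\mathbb R^d\setminus D_{n-1}$ is open and contains $i_n$. It is connected because $d\ge2$. It is dense because $D_{n-1}$ is finite in case (a) and $k<d$ in case (b).

Let $\Phi_0$ be the identity of $\mathbb R^d$. Given a diffeomorphism $\Phi_{n-1}$, apply homogeneity in the connected dense open set $\Phi_{n-1}(\mathbb R^d\setminus D_{n-1})$ to move $\Phi_{n-1}(i_n)$ to within $\varepsilon_{i_n}$ of $\xi_{i_n}$. Composing gives $\Phi_n$, which agrees with $\Phi_{n-1}$ on $D_{n-1}$. Make one such choice for each value of $(\xi_{i_1},\dots,\xi_{i_n})$.

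In case (a), let $\Psi_\xi$ be the last $\Phi_n$. In case (b), define $\Psi_\xi=\Phi_n$ on $D_n$. The interiors of these balls exhaust $\mathbb R^k$, so $\Psi_\xi$ is smooth and one-to-one. In both cases it has the required finite dependence and satisfies (7).

In case (c), take a smooth partition of unity $(\chi_i)$ on $\mathbb R^k$, with $\chi_i$ supported in $\{\|z-i\|<1\}$. Then $\chi_i(i)=1$. Put

$$\Psi_\xi(z)=\sum_i\chi_i(z)\,\xi_i+\psi(z),$$

where $\psi$ is a nonrandom smooth map with $|\psi(z)|<\varepsilon_i$ whenever $\|z-i\|\le1$. This gives (7), and the permitted $\psi$ form a neighborhood of zero in the Whitney topology.

Choose countably many sequences $\xi$ that together realize every finite pattern of values. Adding a fixed map is a homeomorphism in the Whitney topology. By Whitney's theorem, some permitted $\psi$ therefore makes $\Psi_\xi$ one-to-one for all the chosen sequences. It then does so for every $\xi$, since the values of $\Psi_\xi$ at any two points depend on only a finite pattern.

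*Step 4: from the lattice to every $z$.* Let $Q_i$ be the closed unit cube centered at $i\in I$. There is a compact set $L_i$ that contains $G(z')$ for all $z'\in Q_i$, and such that $f(x|z)>0$ whenever $x\in L_i$ and $\|z-i\|\le1$. In cases (a) and (b), this follows from boundedness and the positivity of $f$. In case (c),

$$G(z')=\sum_j\chi_j(z')\,[W+\xi_j+\psi(z')]$$

lies in the convex hull of the sets $K_j$ with $\|j-i\|\le1$. By (5) and the convexity assumption, this hull serves as $L_i$.

On the compact set $\{x\in L_i,\ \|z-i\|\le1\}$, the function $f$ is bounded away from zero. By (8) and the continuity of $q_0$, there are a constant $M_i\ge1$ and a small ball $O_i\subset Q_i$ about $i$ such that, for all $x$ and all $\|z-i\|\le1$,

$$q_0(x|z')\le\begin{cases}3f(x|z)&\text{if }z'\in O_i,\\ M_if(x|z)&\text{if }z'\in Q_i.\end{cases} \tag{9}$$

Choose a diffeomorphism $\sigma$ of $\mathbb R^k$ that preserves each $Q_i$ and sends all of it, except for a set of volume at most $1/M_i$, into $O_i$. To obtain one, follow the vector field $-\beta_i(z)(z-i)$ in each cube for a long enough time. Here $\beta_i\ge0$ is smooth, is supported in the interior of $Q_i$, and is positive on a slightly smaller concentric closed cube.

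Let $V$ be uniform on $[-\frac12,\frac12]^k$ and independent of $(W,\xi)$. With $U=(W,\xi,V)$, define

$$g(z,U)=G(\sigma(z+V)).$$

Every response is smooth and one-to-one, and in case (a) it is a diffeomorphism of $\mathbb R^d$. The density

$$q(x|z)=E\,q_0(x\mid\sigma(z+V))$$

is continuous by dominated convergence.

For $z\in\mathcal Z$, the point $z+V$ almost surely falls in one of at most $2^k$ cubes $Q_i$, each with $\|z-i\|\le1$. It falls in the exceptional part of $Q_i$ with probability at most $1/M_i$. Hence (9) gives

$$q\le(3+2^k)f.$$

Undoing the change of coordinates and applying Lemma 2 completes the proof. □

**Proof of Theorem 2, necessity** If $d<k$, invariance of domain rules out every continuous injective map from $\mathcal Z$ to $\mathbb R^d$. So assume $d\ge k$.

(a) Only $k=d=1$ remains. Take Example 2 with $m(z)=a\sin2\pi Nz$, $0<a<1$ and $aN>1/2$, and transform $X$ by the standard normal quantile function. The new density is smooth and positive on $\mathbb R\times[0,1]$. A continuous one-to-one generator for it would give one for the original density.

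(b) Only $d=k$ remains. Let $e$ be a unit vector, and choose a smooth $m:\mathbb R^k\to\mathbb R^k$ such that the sequence $m(ne)$ visits every rational point infinitely often. Let $f(\cdot|z)$ be normal with mean $m(z)$ and covariance $(1+|z|^2)^{-1}$ times the identity.

Suppose that $g$ is a continuous one-to-one generator. By invariance of domain, each response maps the open unit ball onto an open set. This set contains a ball $B$ with rational center and radius, and injectivity gives $g(ne,u)\notin B$ for all $n\ge1$. There are countably many such balls, so for some fixed $B$ this event has probability $p>0$. Thus

$$P(X\in B\mid Z=ne)\le1-p\qquad\text{for all }n\ge1.$$

But this probability tends to one along the $n$ for which $m(ne)$ is the center of $B$, a contradiction.

(c) Here $k\le d\le2k$. Choose affine injections $\alpha:[-1,1]^k\to(0,1)^k$ and $\beta:[-1,1]^{d-k}\to(0,1)^k$ with disjoint images. If $d=k$, the second image is a point. Choose a smooth $m:\mathbb R^k\to\mathbb R^d$ with

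$$m(\alpha(s))=(s,0),\qquad m(\beta(t))=(0,-t).$$

Let $f(x|z)=\varphi(x-m(z))$, where $\varphi$ is a smooth density that is positive exactly on the open ball of radius $1/2$ about the origin.

In any continuous generator, almost every unit satisfies $|g(z,u)-m(z)|\le1/2$ at all rational $z$, and hence at all $z$. For such a unit, the continuous map

$$(s,t)\mapsto(s,t)-g(\alpha(s),u)+g(\beta(t),u)$$

sends $[-1,1]^d$ into itself. By Brouwer's theorem it has a fixed point, at which $g(\alpha(s),u)=g(\beta(t),u)$. So the generator is not one-to-one. □

**Corollary 2** *Let $f(x|z)$ be continuous and positive on $\mathbb R^d\times[0,1]^k$, with $d\ge\max(k,2)$. Let $Y=h'(X,Z,T)$, where $T$ is independent of $(X,Z)$, and $h'$ is measurable and is smooth in $(x,z)\in\mathbb R^{d+k}$. Then the distribution of $(X,Y)$ given $Z$ is generated by an instrumental process in which every $g(\cdot,u)$ and $h(\cdot,u)$ is smooth. The same first equation serves for every $h'$.*

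**Proof** Take the generator of Theorem 2(a), with $U$ independent of $T$. Let $\zeta(x,u)$ be the first $k$ coordinates of the inverse diffeomorphism at $x$. It is smooth in $x$ and, by the construction, measurable in $u$. As in Lemma 1 of [Pearl 1995], put

$$h(x,(u,t))=h'(x,\zeta(x,u),t).$$

Since $\zeta(g(z,u),u)=z$, the process has the required distribution. □

**Remark** Consider the example that follows Corollary 1, with $X$ transformed to range over $\mathbb R$. It refutes every instrumental process with continuous responses. Now append to the treatment a normal variable that is independent of everything observed. By Corollary 2, the enlarged distribution is generated by an instrumental process with smooth responses. The new coordinate carries no observable information, but it lets a unit return to an earlier value of the first coordinate without repeating a treatment.

**Pending questions** Three cases are not settled here.

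1. Theorem 1 does not decide exact existence for a smooth density that satisfies (2) without slack. Which of these boundary densities have a smooth one-to-one generator?
2. When $\mathcal Z=\mathbb R^k$ and $d=k\ge2$, which positive continuous densities have one? Our counterexample depends on conditional distributions that become arbitrarily concentrated.
3. When $k\le d\le2k$ and $d\ge2$, does existence in class (c) on a cube depend only on the set where $f$ is positive?
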